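# Polynomial-time Secure State Estimation of Non-resonant Systems against a Fixed Number of Moving Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear time-invariant system with bounded noise in which at most $p$ sensors, chosen anew at every step, report arbitrary values. Li, Niazi, Liu, Mo and Johansson (2022) bound the estimation error under four hypotheses: $2p$-sparse observability, geometrically simple eigenvalues, contracting local observers, and an accurate initialization. We replace them by the finiteness of an integer $\tau$, called the exposure time. This condition is necessary for every estimator when process noise is present. Our estimator is a moment relaxation on a window of $\binom{n+2p}{2p+1}$ samples, where $n$ is the state dimension. For rational data and fixed $p$ and $\tau$, both its running time and the logarithm of its error gain are polynomial. We have $\tau=1$ for all systems covered by the earlier theorem. We also have $\tau=1$ for every $2p$-sparse detectable system that is non-resonant, meaning that no ratio of distinct unstable eigenvalues is a root of unity. When $\tau$ is unrestricted, the window has the optimal worst-case order in $n$ for fixed $p$, and estimation is NP-hard under randomized reductions even for $p=1$.

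## 1. Introduction

A control system that receives its measurements over a network must allow for some of them being forged. Secure estimation asks for an error bound that does not depend on the forged values. In this paper the attacker controls at most $p$ of the $m$ sensors at a time and may move to other sensors at every step.

For a fixed attacked set, three approaches are well developed. Window decoders search for a state that explains all but $p$ sensors, and exact recovery is governed by $2p$-sparse observability (Fawzi et al., 2014; Shoukry and Tabuada, 2016). Estimator banks run one filter for each sensor subset, and achieve bounded error under $2p$-sparse detectability (Nakahira and Mo, 2018). Decomposition methods estimate modes locally and then vote, which takes polynomial time when the eigenvalues are geometrically simple (Mao et al., 2022). All three use sensors that remain clean over time.

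A moving attacker need not leave any sensor clean. A window of length $T$ has $\binom mp^T$ attack patterns, so enumeration is exponential even for $p=1$. Chang et al. (2018) prove unique decodability of noise-free data under an eigenvector condition when the eigenvalues are distinct and positive. They decode by $\ell_1$ minimization, whose exactness does not follow from uniqueness alone. He et al. (2022) use a saturated filter and require the output matrix to keep full column rank after any $2p$ rows are deleted. Chen et al. (2022) give a sum-of-squares filter for power-bounded dynamics with randomly located corruptions. For data losses at known times, Jungers et al. (2018) decide observability using Skolem's theorem.

The closest result is the main theorem of Li et al. (2022). It assumes that the system is $2p$-sparse observable and is in Jordan form with one block per eigenvalue. It also requires that the part $(\tilde A_i,\tilde C_i)$ observed by sensor $i$, of dimension $n_i$, admit a gain $L_i$ with

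$$\sigma_{\max}(\tilde A_i-L_i\tilde C_i)\le\frac{\gamma-\mathcal B_w-\|L_i\|_2\mathcal B_v}{(2\sqrt{n_i}+1)\gamma},\tag{1}$$

where $\mathcal B_w,\mathcal B_v$ are the noise bounds. Median fusion with resetting then preserves an initial error bound $\gamma$. As shown below, (1) prevents any sensor from seeing two unstable eigenvalues, so it excludes even an undamped oscillator. Li et al. leave open repeated Jordan blocks and the fundamental limit of the problem. Our contributions are as follows.

- **Observability requirement:** With process noise, a secure estimator exists if and only if the exposure time $\tau$ is finite. Neither (1), nor a restriction on Jordan blocks, nor an initial estimate is needed.
- **Estimation performance:** Up to a chosen tolerance, the error is linear in the noise bounds and forgets the initial state exponentially. The estimator does not need to know these bounds.
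- **Computational complexity:** For rational data and fixed $p,\tau$, the running time and the logarithm of the gain are polynomial. For fixed $p$, this covers every non-resonant system that can be securely estimated, however many eigenvalues share a modulus.
- **Limits:** Over all systems with finite $\tau$, a window of order $n^{2p+1}$ is unavoidable for fixed $p$. Polynomial time over this whole class would imply NP = RP, even for $p=1$.

Where the median scheme applies, it is much cheaper than ours and its error constant may be smaller. The improvement lies in the class of systems covered.

Several tools are borrowed. Multiplying equations to eliminate an unknown switching signal appears in Vidal et al. (2003) and Arora and Ge (2011). Moment relaxations are due to Lasserre (2001) and Parrilo (2000), and their use to turn identifiability proofs into robust estimators follows work such as Klivans et al. (2018). Our resonance classes correspond to the eigenvalue cycles of Park and Sahai (2011). The main new step is a weighted maximum principle over the modes. It shows that the relaxation succeeds at a degree that depends only on $p$ and $\tau$.

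Section 2 states the problem and Section 3 prepares the modal decomposition. Section 4 gives the estimator and the main result (Theorem 5). Section 5 presents two worst-case examples, and Section 6 concludes.

*Notations:* $\|x\|_0$ is the number of nonzero entries of $x$. Matrix norms are induced norms. The sensor set is $\mathcal I=\{1,\dots,m\}$, and $C_i$ is row $i$ of $C$. An eigenvalue is *unstable* if its modulus is at least one. For rational $A,C$, their total bit length is $L$. Throughout, $1\le p\le m$ and

$$r=2p+1,\qquad T=\binom{n+2p}{2p+1}.$$

Thus $T$ is the dimension of the space of homogeneous polynomials of degree $r$ in $n$ variables.

## 2. Problem Formulation

Let $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{m\times n}$ and

$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k)+a(k),$$

where $\|w(k)\|_2\le\mathcal B_w$ and $\|v(k)\|_2\le\mathcal B_v$.

**Definition 1 (Admissible attack).** An attack is admissible if $\|a(k)\|_0\le p$ for every $k$.

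**Definition 2 (Sparse detectability).** The pair $(A,C)$ is $s$-sparse detectable (observable) if it stays detectable (observable) whenever at most $s$ rows of $C$ are deleted.

By the Hautus test, $2p$-sparse detectability means that $\|Cx\|_0\ge r$ for every eigenvector $x$ with an unstable eigenvalue.

**Definition 3 (Secure estimator).** An estimator maps $y(0),\dots,y(k)$ to $\hat x(k)$. It is secure if, for each bounded set of initial states, $\|\hat x(k)-x(k)\|_2$ is bounded uniformly over that set, time, noise and admissible attacks.

## 3. Preliminaries on Modal Decomposition and Moment Functionals

Let $\Lambda$ be the set of unstable eigenvalues of $A$. We assume $\Lambda\neq\emptyset$, since otherwise $\hat x=0$ is secure. Partition $\Lambda$ into *resonance classes*: two eigenvalues are in the same class if their ratio is a root of unity. The system is *non-resonant* if every class is a singleton. For a class $c$, put

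$$V_c=\bigoplus_{\lambda\in c}\ker(A-\lambda I)\subseteq\mathbb C^n.$$

**Definition 4 (Exposure time).** The exposure time $\tau$ is the least positive integer such that

$$\max_{0\le s<\tau}\|CA^sx\|_0\ge r\quad\text{for every class }c\text{ and every }x\in V_c\setminus\{0\}.$$

If there is no such integer, then $\tau=\infty$.

Say that sensor $i$ *sees* $\lambda$ if $C_i$ is nonzero on $\ker(A-\lambda I)$.

**Proposition 1.**

(a) If $\tau<\infty$, the system is $2p$-sparse detectable. Conversely, if it is $2p$-sparse detectable and no sensor sees two members of one class, then $\tau=1$.

(b) The hypotheses of Li et al. (2022) imply $\tau=1$.

(c) If $\tau<\infty$ and $g=\max_c\dim V_c$, then $\tau\le\binom{g+2p}{2p+1}$.

*Proof.* (a) For an unstable eigenvector $x$, the number $\|CA^sx\|_0$ does not depend on $s$. This gives the first claim. For the converse, take a nonzero eigencomponent $x_\lambda$ of $x\in V_c$. At least $r$ sensors are nonzero on $x_\lambda$, and these sensors annihilate the other components of $x$.

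(b) Suppose that sensor $i$ sees two unstable eigenvalues. In Jordan coordinates, their eigenvectors are two coordinate vectors, and both are retained in $\tilde A_i$. On their span $\|\tilde A_ix\|_2\ge\|x\|_2$, and this span contains a nonzero $x$ with $\tilde C_ix=0$. Hence $\sigma_{\max}(\tilde A_i-L_i\tilde C_i)\ge1$, contradicting (1). Now apply (a).

(c) The map $F\mapsto F\circ A$ acts on the degree-$r$ forms on $V_c$, a space of dimension at most $l=\binom{g+2p}{2p+1}$. Suppose a nonzero $x\in V_c$ has $\|CA^sx\|_0<r$ for all $s<l$. Then every product $\prod_{i\in R}C_iA^sx$ with $|R|=r$ vanishes for $s<l$. By Cayley–Hamilton it vanishes for all $s$, so $\tau=\infty$. ∎

For illustration, take $A=\operatorname{diag}(1,-1)$ with $2p$ sensors $(1,1)$ and $2p$ sensors $(1,-1)$. This system is $2p$-sparse observable and has simple eigenvalues. However, the state $(1,1)^\top$ excites only $2p$ sensors at each time, so $\tau=\infty$.

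Let $\Pi_\lambda$ be the spectral projector of an eigenvalue $\lambda$. Put $\Pi_c=\sum_{\lambda\in c}\Pi_\lambda$, and let $\Pi=\sum_c\Pi_c$, which is real. Summing over all nonzero eigenvalues, define

$$\Sigma=\sum_\lambda\lambda\Pi_\lambda,\qquad W=\sum_\lambda\log\big(I+(A/\lambda-I)\Pi_\lambda\big).$$

Each logarithm is a finite power series. These matrices commute, $W^n=0$, and for $\lambda\ne0$,

$$A^t\Pi_\lambda=\sum_{d=0}^{n-1}t^d\lambda^t\,\frac{W^d\Pi_\lambda}{d!}.\tag{2}$$

Call $\mathcal P\subseteq\mathcal I\times\{0,\dots,\tau-1\}$ *light* if it contains at most $2p$ pairs $(i,s)$ for each $s$.

**Lemma 2.** Let $\tau<\infty$. There are Euclidean vectors $\omega_c$, at mutual distance at least one, and a constant $\kappa\ge n$ with the following properties. Write

$$\mathcal X=\{(\omega_c,d):c\text{ a class},\ 0\le d<n\},\qquad P_{(\omega_c,d)}=\frac{W^d\Pi_c}{d!},\qquad Q=\max_{\alpha\in\mathcal X}\|\alpha\|_2^2.$$

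(i) $\|CA^t\|_\infty\le\kappa$ for $0\le t<T$, and $\|C\Sigma^s\|_\infty\le\kappa$ for $0\le s<\tau$.

(ii) For each class $c$ and light set $\mathcal P$, stack $I-\Pi_c$, $W$ and the rows $C_i\Sigma^s$ with $s<\tau$ and $(i,s)\notin\mathcal P$. The resulting matrix has a left inverse of $\infty$-norm at most $\kappa$.

(iii) For each $\alpha\in\mathcal X$ and $s<\tau$, there are $h_t\in\mathbb C$ with $\sum_t|h_t|\le\kappa$ such that, for all $R\subseteq\mathcal I$ with $|R|=r$ and all $e\in\mathbb C^n$,

$$\sum_{t=0}^{T-1}h_t\prod_{i\in R}C_iA^t\Pi e=\sum_{\substack{(\alpha_i)\in\mathcal X^R\\ \sum_i\alpha_i=r\alpha}}\ \prod_{i\in R}C_i\Sigma^sP_{\alpha_i}e.\tag{3}$$

(iv) If $A,C$ are rational, then $Q$ and $\log\kappa$ are bounded by a polynomial in $L$ that depends only on $p$ and $\tau$.

*Proof.* See Appendix A. ∎

Set $D=2p\tau+1$. A linear functional $E$ on real polynomials of degree at most $2D$ in $\xi\in\mathbb R^n$ is *positive* if $E(f^2)\ge0$ whenever $\deg f\le D$. Extend $E$ complex-linearly. Then $\|f\|_E=E(f\bar f)^{1/2}$ is a seminorm on complex polynomials of degree at most $D$. For a complex affine function $\ell$, and for a vector $u$ of such functions, define

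$$[\ell]=\|\ell^D\|_E^{1/D},\qquad [u]=\max_j\,[u_j].$$

The next lemma collects standard Hölder-type facts about positive functionals.

**Lemma 3.** Let $E$ be positive with $E(1)=1$. For affine $\ell_1,\dots,\ell_j$ with $j\le D$,

$$\|\ell_1\cdots\ell_j\|_E\le[\ell_1]\cdots[\ell_j].$$

Moreover, $[\cdot]$ is a seminorm, $|E(\ell)|\le[\ell]$, and $[Gu]\le\|G\|_\infty[u]$ for every matrix $G$.

*Proof.* See Appendix B. ∎

## 4. Secure Estimation Design

The estimator treats the attacked sets at different times separately. It couples them only through a common collection of moments of the state.

### 4.1 Secure Estimation Algorithm

Given a window $Y(0),\dots,Y(T-1)$, define the residuals

$$\rho_{it}(\xi)=C_iA^t\Pi\xi-Y_i(t).$$

The *moment program at level $\epsilon$* asks for positive functionals $E$ and $E_{t,S}$, for $0\le t<T$ and $S\subseteq\mathcal I$ with $|S|=p$, such that

$$E(1)=1,\qquad \sum_SE_{t,S}=E\quad\text{for every }t,\tag{4}$$

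$$E_{t,S}(\rho_{it}^2g^2)\le\epsilon^2E(g^2)\quad\text{for all }t,S,\ i\notin S,\ \deg g\le D-1.\tag{5}$$

One may think of $E_{t,S}$ as the part of $E$ that regards $S$ as the attacked set at time $t$. Positivity and (5) are linear matrix inequalities (LMIs) in the moments. There are $O\big(mT\binom mp\big)$ of them, each of order at most $\binom{n+D}{D}$.

**Algorithm 1.** The offline parameters are $\Pi$, $\tau$ and a tolerance $\delta>0$. For $k<T-1$, output $\hat x(k)=0$. For $k\ge T-1$:

1. Set $Y(t)=y(k-T+1+t)$ for $0\le t<T$.
2. Try the levels $\epsilon=\delta,2\delta,4\delta,\dots$ until a solution of the moment program is found.
3. Output $\hat x(k)=A^{T-1}\Pi E(\xi)$.

### 4.2 Security of the Proposed Algorithm

We first analyze a single window. Define

$$M=2n^{2r}\kappa^{2D},\qquad K=2m^p\kappa^{2D}(nM^Q)^r.$$

**Theorem 4.** Let $\tau<\infty$. Suppose that $z\in\mathbb R^n$ and sets $S_t$ of size $p$ satisfy $|\rho_{it}(z)|\le\epsilon_0$ for all $t<T$ and $i\notin S_t$. Then:

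(s1) The moment program is feasible at every level $\epsilon\ge\epsilon_0$.

(s2) Every solution at any level $\epsilon\ge0$ satisfies $\|\Pi E(\xi)-\Pi z\|_\infty\le K(\epsilon+\epsilon_0)$.

*Proof.* For (s1), let $E$ and $E_{t,S_t}$ be evaluation at $z$, and let the other functionals be zero.

For (s2), put $e=\xi-z$. By Lemma 3, it suffices to show that $[\Pi e]\le K(\epsilon+\epsilon_0)$.

*Step 1: Select a dominant mode.* Choose $\alpha=(\omega_c,d)\in\mathcal X$ that maximizes $[P_\alpha e]M^{\|\alpha\|_2^2}$, and let $\theta=[P_\alpha e]$. Then

$$[P_{\alpha'}e]\le\theta M^{\|\alpha\|_2^2-\|\alpha'\|_2^2}\quad\text{for all }\alpha'\in\mathcal X.\tag{6}$$

The projector $\Pi$ is a sum of at most $n$ matrices $P_{\alpha'}$. Also, $WP_\alpha$ equals $(d+1)P_{(\omega_c,d+1)}$, or zero if $d=n-1$. Hence

$$[\Pi e]\le nM^Q\theta,\qquad [WP_\alpha e]\le\kappa\theta/M,\qquad (I-\Pi_c)P_\alpha=0.\tag{7}$$

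We may therefore assume $\theta>0$.

*Step 2: Find $r$ sensors that expose this mode simultaneously.* Let $\ell$ be an entry of $P_\alpha e$ with $[\ell]=\theta$. Put $\ell_{is}=C_i\Sigma^sP_\alpha e$, so that $[\ell_{is}]\le\kappa\theta$. For $|\mathcal P|\le D$, define

$$\Phi(\mathcal P)=\theta^{-D}\Big\|\ell^{D-|\mathcal P|}\prod_{(i,s)\in\mathcal P}\ell_{is}\Big\|_E .$$

Then $\Phi(\emptyset)=1$. If $\mathcal P$ is light, its size $j$ is at most $2p\tau=D-1$, so the product contains a factor $\ell$. By Lemma 2(ii) and (7), this factor is a linear combination of the $\ell_{is}$ with $(i,s)\notin\mathcal P$ and the entries of $WP_\alpha e$. The absolute values of the coefficients sum to at most $\kappa$. Lemma 3 gives

$$\Phi(\mathcal P)\le\kappa\max\Big\{\frac{\kappa^{j+1}}M,\ \max_{(i,s)\notin\mathcal P}\Phi\big(\mathcal P\cup\{(i,s)\}\big)\Big\}.$$

Since $M>\kappa^{2D}$, we have $\kappa^{j+2}/M<\kappa^{-j}$. Thus, if $\Phi(\mathcal P)\ge\kappa^{-j}$, some one-element extension of $\mathcal P$ has $\Phi\ge\kappa^{-j-1}$.

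Start from the empty set and extend it until it ceases to be light. The final set has at most $D$ elements and contains $R\times\{s\}$ for some $s$ and some $R$ with $|R|=r$. Therefore

$$\Big\|f\prod_{i\in R}\ell_{is}\Big\|_E\ge\kappa^{-D}\theta^D,\tag{8}$$

where $f$ is a product of $D-r$ affine functions, each of seminorm at most $\kappa\theta$.

*Step 3: Control the other modes.* Let $G$ be the right side of (3) for these $\alpha,s,R$. The constant tuple $\alpha_i=\alpha$ contributes $\prod_{i\in R}\ell_{is}$. Distinct points of $\mathcal X$ are at distance at least one, so every other tuple satisfies

$$\sum_{i\in R}\|\alpha_i\|_2^2-r\|\alpha\|_2^2=\sum_{i\in R}\|\alpha_i-\alpha\|_2^2\ge1.$$

By (6) and Lemma 3, the term of such a tuple, multiplied by $f$, has norm at most $\kappa^D\theta^D/M$. There are at most $n^{2r}$ tuples. With (8) and the choice of $M$, we obtain

$$\|fG\|_E\ge\tfrac12\kappa^{-D}\theta^D.\tag{9}$$

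*Step 4: Use the measurements.* Let $F_t=\prod_{i\in R}C_iA^t\Pi e$. Given $t$ and $S$, choose $i\in R\setminus(S\cup S_t)$. This is possible because $|R|=2p+1$. Then

$$fF_t=\big(\rho_{it}(\xi)-\rho_{it}(z)\big)g,\qquad g=f\prod_{j\in R\setminus\{i\}}C_jA^t\Pi e.$$

Apply (5) to the real and imaginary parts of $g$. Since (4) gives $\|g\|_{E_{t,S}}\le\|g\|_E$,

$$\|fF_t\|_{E_{t,S}}\le(\epsilon+\epsilon_0)\|g\|_E\le(\epsilon+\epsilon_0)(\kappa\theta)^{D-1}(nM^Q)^{r-1}.$$

The last inequality uses Lemmas 2(i) and 3 together with (7). Square and sum over the at most $m^p$ sets $S$ to bound $\|fF_t\|_E$. Since $G=\sum_th_tF_t$,

$$\|fG\|_E\le m^p\kappa^D\theta^{D-1}(nM^Q)^{r-1}(\epsilon+\epsilon_0).$$

Comparison with (9) gives $\theta\le2m^p\kappa^{2D}(nM^Q)^{r-1}(\epsilon+\epsilon_0)$. Now (7) proves (s2). ∎

**Remark 1.** For $\tau=1$, Step 2 is a quantitative version of a fact from coding theory. If a linear code has distance at least $r$, the products of $r$ distinct coordinates span all degree-$r$ forms on it (Tohăneanu, 2010).

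We can now state the main result.

**Theorem 5.** Let $(A,C)$ be a real system with exposure time $\tau$.

(a) If $\tau=\infty$ and $\mathcal B_w>0$, no estimator is secure, even when $x(0)=0$ is known.

(b) If $\tau<\infty$, Algorithm 1 is secure. There are $\Gamma>0$ and $\beta\in(0,1)$, depending only on $A,C,p$, such that

$$\|\hat x(k)-x(k)\|_2\le\Gamma\big(\beta^k\|x(0)\|_2+\mathcal B_w+\mathcal B_v+\delta\big)\tag{10}$$

for every $k$ and every admissible attack. For $k\ge T-1$, one may replace $x(0)$ in (10) by its stable part $(I-\Pi)x(0)$.

(c) Fix $p$ and $\tau<\infty$, and let $A,C,\delta$ and the measurements be rational. Algorithm 1 has an implementation that satisfies (b) with $\log\Gamma$ polynomial in $L$. Its time per step is polynomial in $L$ and the bit lengths of $\delta$ and the current window.

*Proof.* (a) Choose $N$ such that all ratios within resonance classes are $N$th roots of unity. Since $\tau=\infty$, some nonzero $x\in V_c$ has $\|CA^sx\|_0\le2p$ for all $s<N$. We have $A^Nx=\lambda^Nx$ with $|\lambda|\ge1$. Thus the sparsity bound holds for all $s$, and $A^kx\not\to0$. The real or the imaginary part of $x$ has the same two properties. Call it $u$, and note that $A^ku$ is never zero. Consider

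$$x(k)=b_kA^ku,\qquad b_k=\mathcal B_w\sum_{j=1}^k\|A^ju\|_2^{-1}.$$

This trajectory starts at zero and has $\|w(k)\|_2=\mathcal B_w$. It is unbounded if $A^ku$ is unbounded. Otherwise $b_k\to\infty$, and it is again unbounded.

Write $Cx(k)=a'(k)-a(k)$ with both vectors $p$-sparse. This trajectory under attack $a$ gives the same measurements as the zero trajectory under attack $a'$. No estimate stays within a bounded distance of both.

(b) Let $\varrho$ be the largest modulus of a stable eigenvalue, or zero if there is none. Put $\beta=(1+\varrho)/2$, and choose $\gamma_0$ with $\|A^j(I-\Pi)\|_2\le\gamma_0\beta^j$ for all $j$.

For $k\ge T-1$, let $k_0=k-T+1$ and $z=\Pi x(k_0)$. For $0\le t<T$,

$$x(k_0+t)-A^tz=A^{k_0+t}(I-\Pi)x(0)+\sum_{j<k_0}A^{k_0+t-1-j}(I-\Pi)w(j)+\sum_{j=k_0}^{k_0+t-1}A^{k_0+t-1-j}w(j).$$

Since $\beta\ge1/2$, the norm of this vector is at most

$$\Delta=2^T\gamma_0\beta^k\|(I-\Pi)x(0)\|_2+\Big(\frac{\gamma_0}{1-\beta}+\sum_{j<T}\|A^j\|_2\Big)\mathcal B_w.$$

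Theorem 4 therefore applies with $\epsilon_0=\|C\|_2\Delta+\mathcal B_v$ and sets $S_t$ containing the attacked sensors.

We use only two properties of the solver: it returns only valid solutions, and it returns one whenever $\epsilon\ge2\epsilon_0$. An exact solver has both, by (s1). The search then stops at a level $\epsilon\le\max\{\delta,4\epsilon_0\}$, and (s2) gives

$$\|\hat x(k)-x(k)\|_2\le\Delta+\sqrt n\,\|A^{T-1}\|_2K(\delta+5\epsilon_0).\tag{11}$$

For $k<T-1$, the error is at most $\|A^k\|_2\|x(0)\|_2+\sum_{j<k}\|A^j\|_2\mathcal B_w$, and $\beta^{-k}\le2^T$. These bounds prove (b).

(c) See Appendix C. ∎

Proposition 1 and Theorem 5 give the following consequence.

**Corollary 6.** Let $\mathcal B_w>0$. A non-resonant system has a secure estimator if and only if it is $2p$-sparse detectable. In that case moments of degree $4p+2$ suffice. For rational data and fixed $p$, the running time and the logarithm of the gain are polynomial.

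The same conclusions on degree and complexity hold for every system covered by Li et al. (2022). By Proposition 1(c), polynomial time for fixed $p$ also extends to resonant systems with finite $\tau$ and bounded $\dim V_c$, whatever the orders of the roots of unity.

**Remark 2.** An initial guess $\bar x$ can be used by subtracting $CA^k\bar x$ from the data and adding $A^k\bar x$ to the output. Then $x(0)-\bar x$ replaces $x(0)$ in (10). If an upper bound $\gamma$ on the right side of (10) is known, the test $|y_i(k)-C_i\hat x(k)|>\|C_i\|_2\gamma+\mathcal B_v$ never flags an unattacked sensor.

## 5. Worst-case Examples

Two families show what resonance can cost when secure estimation is still possible. The first concerns the window. For a fixed attacked set, $n$ samples suffice under $2p$-sparse observability.

**Proposition 7.** Let $q_1,\dots,q_r$ be distinct primes and $N=\prod_jq_j$. There is a $2p$-sparse observable system with $m=r$, $n=1+\sum_j(q_j-1)$, simple eigenvalues on the unit circle, and $\tau=N$. For this system, no estimate based on fewer than $N$ samples has an error bounded independently of $x(0)$, even without noise.

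*Proof.* The states are the real sequences $g:\mathbb Z\to\mathbb R$ that are sums of $q_j$-periodic sequences, and $A$ is the shift. Its eigenvalues are the $q_j$th roots of unity, and each is simple. Let $\vartheta=\sum_j1/q_j$, and let $\bar g$ be the mean of $g$. The sensors are

$$g\mapsto g(0)-i\,\bar g/\vartheta,\qquad i=0,\dots,r-1.$$

None of the numbers $(N/q_j)\vartheta$ is an integer. In particular $\vartheta$ is not an integer, so each sensor sees every eigenvalue. Hence the system is $2p$-sparse observable.

Suppose that, for a nonzero complex state $g$, some sensor vanishes at each of the times $0,\dots,N-1$. Then $\bar g\neq0$, and we scale $g$ so that $\bar g=\vartheta$. All values of $g$ now lie in $\{0,\dots,r-1\}$. Write $g=g(0)+\sum_jg_j$, where $g_j$ is $q_j$-periodic and $g_j(0)=0$.

By the Chinese remainder theorem, the arguments of the $g_j$ vary independently. Thus each $g_j$ is integer-valued, and its mean lies in $q_j^{-1}\mathbb Z$. If some $g_j$ were zero, $(N/q_j)\vartheta$ would be an integer. Therefore

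$$\max g-\min g=\sum_j(\max g_j-\min g_j)\ge r,$$

a contradiction. Hence $\tau\le N$.

Finally, consider $g^*(s)=|\{j:s\equiv-1\pmod{q_j}\}|$. Its mean is $\vartheta$, and $g^*(s)\le r-1$ for $0\le s\le N-2$. Its first $N-1$ outputs are thus $2p$-sparse, so $\tau=N$. Splitting these outputs as in Theorem 5(a) makes every multiple of $g^*$ indistinguishable from zero during that time. ∎

Fix $p$ and take $r$ consecutive large primes. Then $N\sim(n/r)^r$, while $T\sim n^r/r!$. The window of Algorithm 1 is therefore optimal on this family up to a factor depending only on $p$.

The second family shows that the restriction on $\tau$ in Theorem 5(c) cannot simply be dropped.

**Proposition 8.** Let $p=1$. Consider noise-free systems with a permutation matrix $A$, an integer matrix $C$ and $\tau<\infty$, whose attacked measurements lie in $\{0,1\}^m$. If an algorithm recovers $x(0)$ within $\delta$ for all such systems in time polynomial in $L$ and $\log(1/\delta)$, then NP = RP.

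For static linear codes, with an unbounded number of errors, related hardness inside the unique-decoding radius is treated by Kudria and Luo (2026). The following reduction does not use their result.

*Proof.* By Valiant and Vazirani (1986), NP = RP if one can find in polynomial time the solution of every uniquely satisfiable 3-CNF formula. Take such a formula, with $\nu\ge4$ variables and solution $\sigma^*$.

For each set $J$ of four variables, let $\Omega_J\subseteq\{0,1\}^J$ contain the assignments that satisfy all clauses within $J$. Consider vectors $u=(u_J)$ with blocks $u_J\in\mathbb C^{\Omega_J}$. Call $u$ *consistent* if, for every set $I$ of at most two variables, the number

$$\phi_I=\sum_{\sigma\in\Omega_J}u_J(\sigma)\prod_{j\in I}\sigma_j$$

is the same for all $J\supseteq I$. Consistency is the vanishing of polynomially many integer linear forms. Fixing one $J$ for each $I$, define one more form, $\psi(u)=\phi_\emptyset+\sum_{j=1}^\nu2^j\phi_{\{j\}}$.

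*Claim: If $u$ is consistent, $\psi(u)=0$, and each block has at most two nonzero entries, then $u=0$.*

Suppose first that $\phi_\emptyset=0$. Each nonzero block then consists of two opposite entries. Any two variables lie in a common $J$, so the nonzero $\phi_{\{j\}}$ agree up to sign. A nonempty signed sum of distinct powers of two is nonzero, so $\psi(u)=0$ forces all $\phi_{\{j\}}=0$. The two assignments in a nonzero block would differ at some $j$ and give $\phi_{\{j\}}\neq0$. Hence $u=0$.

Otherwise, scale $u$ so that $\phi_\emptyset=1$. Since $\psi(u)=0$, some $\theta=\phi_{\{j_0\}}$ is neither 0 nor 1. Each block with $j_0\in J$ then has weight $\theta$ on one assignment $\sigma^J$ with $\sigma^J_{j_0}=1$. It has weight $1-\theta$ on one assignment $\tilde\sigma^J$ with $\tilde\sigma^J_{j_0}=0$. The values

$$\sigma^J_j=\frac{\phi_{\{j_0,j\}}}{\theta},\qquad\tilde\sigma^J_j=\frac{\phi_{\{j\}}-\phi_{\{j_0,j\}}}{1-\theta}$$

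do not depend on $J$. Every clause lies within some $J\ni j_0$, so these values define two different satisfying assignments. This contradiction proves the claim.

Enumerate the four-element sets as $J_0,\dots,J_{N-1}$. The state has $N$ slots, each holding a vector $u$, and $A$ rotates the slots. In slot $s$, one sensor reads each entry of block $J_s$. In slot 0, three identical sensors read each consistency form, and three more read $\psi$.

If $\|CA^sx\|_0\le2$ for all $s<N$, the content of every slot satisfies the hypotheses of the claim, because it visits every slot. Thus $x=0$, and $\tau\le N$.

Let $u^*_J$ have the single nonzero entry $1/Z$ at $\sigma^*|_J$, where $Z=1+\sum_j2^j\sigma^*_j<2^{\nu+1}$. Start from $x(0)=(u^*,0,\dots,0)$. At each time exactly one entry sensor is nonzero, and the attacker sets it to zero. The three $\psi$ sensors read 1 when $N$ divides $k$, and all other readings are zero.

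These measurements can be generated without knowing $\sigma^*$. An estimate of $x(0)$ within $2^{-\nu-3}$ reveals the support of $u^*$, and hence $\sigma^*$. ∎

## 6. Concluding Remarks

In the presence of process noise, finite exposure time is the exact condition for secure estimation against a moving sparse attacker. For non-resonant systems it reduces to $2p$-sparse detectability, and a fixed attack budget can be handled in polynomial time.

The semidefinite programs are large, and we have not tested them numerically. The example in Proposition 7 is resonant, so a shorter window may suffice when $\tau=1$. We also do not know whether the exponent of the running time can be made independent of $p$ for non-resonant systems with geometrically simple eigenvalues.

## Appendix A. Proof of Lemma 2

The multiplicative group generated by $\Lambda$ is finitely generated. Modulo its roots of unity, it is therefore isomorphic to an integer lattice. Let $\omega$ be the resulting homomorphism, and let $\omega_c$ be its value on the class $c$. These vectors are at mutual distance at least one. The proof of (iii) applies to any homomorphism into a Euclidean space with the same kernel.

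Property (i) holds for large $\kappa$.

For (ii), let $x$ be in the kernel of the stacked matrix. Then $\Pi_cx=x$ and $Wx=0$. By (2), $x\in V_c$ and $\Sigma^sx=A^sx$. Since $\mathcal P$ is light, $\|CA^sx\|_0\le2p$ for every $s<\tau$, so $x=0$. Thus each of these finitely many matrices has a left inverse.

For (iii), consider first any $l\times l$ matrix $X$ with characteristic polynomial $\chi$. Let $\mu\ne0$ be an eigenvalue of multiplicity $b$, and let $j\ge0$. Define $g_{\mu,j}(\zeta)$ as the unique polynomial of degree less than $l$ that is divisible by $\chi(\zeta)/(\zeta-\mu)^b$ and agrees with the Taylor series of $\log^j(\zeta/\mu)/j!$ modulo $(\zeta-\mu)^b$. It vanishes for $j\ge b$. Reducing $\zeta^t$ modulo each primary factor of $\chi$ gives

$$X^t=\sum_{\mu\ne0}\sum_jt^j\mu^tg_{\mu,j}(X),\qquad t\ge l.\tag{12}$$

Apply this to the operator $U:F\mapsto F\circ A$ on degree-$r$ forms, for which $l=T$. If $F(e)=\prod_{i\in R}C_i\Pi e$, then $(U^tF)(e)=\prod_{i\in R}C_iA^t\Pi e$. Expand this product by (2). The sequences $t^j\mu^t$ are linearly independent on $t\ge T$, so

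$$(g_{\mu,j}(U)F)(e)=\sum_{\substack{\lambda_i\in\Lambda,\ \prod_i\lambda_i=\mu\\ 0\le d_i<n,\ \sum_id_i=j}}\ \prod_{i\in R}C_i\frac{W^{d_i}\Pi_{\lambda_i}}{d_i!}e.$$

For $\alpha=(\omega_c,d)$, define

$$\sum_{t<T}h_t\zeta^t=\sum_\mu\mu^sg_{\mu,rd}(\zeta),$$

where $\mu$ runs over the distinct products of $r$ members of $\Lambda$, repetitions allowed, with $\omega(\mu)=r\omega_c$. All these products are eigenvalues of $U$. Use $\Sigma^s\Pi_\lambda=\lambda^s\Pi_\lambda$ and group the eigenvalues by class. This gives (3), and we enlarge $\kappa$ to bound $\sum_t|h_t|$.

For (iv), let $\operatorname{ht}$ denote the absolute logarithmic Weil height. Call an algebraic number *short* if its height is at most $\operatorname{poly}(L)$. We use the following standard facts (Bombieri and Gubler, 2006, Chapter 1).

- Eigenvalues of rational matrices of polynomial bit length are short.
- Quotients of short numbers are short. So are sums, products and determinants formed from polynomially many short numbers.
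- A nonzero number $\zeta$ of degree $b$ satisfies $\big|\log|\zeta|\big|\le b\operatorname{ht}(\zeta)$.

For fixed $p$, both $A$ and $U$ have polynomial bit length. In either case, the coefficients of $g_{\mu,j}$ solve a nonsingular linear system over $\mathbb Q(\mu)$ of polynomial size with short entries. They are thus short and of polynomial degree. Hence $\sum_t|h_t|\le2^{\operatorname{poly}(L)}$.

Taking $X=A$ gives $\Pi_\lambda=g_{\lambda,0}(A)$ and $W\Pi_\lambda=g_{\lambda,1}(A)$. So $\Sigma$, $W$ and $\Pi_c$ have short entries. The matrices $\Sigma$ and $W$ are Galois invariant and therefore rational. An automorphism fixing one $\lambda\in c$ permutes $c$, so $\Pi_c$ has entries in $\mathbb Q(\lambda)$, a field of degree at most $n$. Inverting a nonsingular $n\times n$ submatrix in (ii) gives a left inverse with short entries in this field. Together with the evident bounds in (i), this yields $\log\kappa\le\operatorname{poly}(L)$.

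To bound $Q$, we choose $\omega$ differently. Let $\mathbb K=\mathbb Q(\Lambda)$ and set

$$\omega(\zeta)=\Big(\frac{[\mathbb K_v:\mathbb Q_v]}{[\mathbb K:\mathbb Q]}\log|\zeta|_v\Big)_v,$$

where $v$ runs over the places of $\mathbb K$ and $|\cdot|_v$ extends a standard absolute value of $\mathbb Q$. The product formula gives $\|\omega(\zeta)\|_1=2\operatorname{ht}(\zeta)$. By Kronecker's theorem, the kernel consists of the roots of unity.

The real span of $\omega(\Lambda)$ has dimension at most $n$. By John (1948), it carries a Euclidean norm between $\|\cdot\|_1$ and $\sqrt n\,\|\cdot\|_1$. Dobrowolski's (1979) theorem implies that $\operatorname{ht}(\zeta)\ge c_0/b^2$ for every nonzero $\zeta$ of degree $b$ that is not a root of unity, where $c_0>0$ is an absolute constant.

A ratio of two eigenvalues has degree at most $n^2$. Multiplying the Euclidean norm by $n^4/c_0$ therefore separates the vectors $\omega_c$ by at least one. Their lengths remain polynomial in $L$, and so does $Q$. ∎

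## Appendix B. Proof of Lemma 3

Since $[1]=1$, we may assume that there are exactly $D$ factors. For nonnegative integer vectors $b$ with $\sum_ib_i=D$, put $H(b)=E\big(\prod_i|\ell_i|^{2b_i}\big)$. Among the maximizers of $H$, choose one with the largest $\sum_ib_i^2$.

Suppose that $b_i,b_j\ge1$ for some $i\ne j$. Let $b^+$ and $b^-$ result from moving one unit between these two coordinates, in either direction. Then

$$H(b^+)+H(b^-)-2H(b)=\Big\|(|\ell_i|^2-|\ell_j|^2)\,\ell_i^{b_i-1}\ell_j^{b_j-1}\prod_{l\ne i,j}\ell_l^{b_l}\Big\|_E^2\ge0.$$

Both $b^+$ and $b^-$ are therefore maximizers, and one of them has a larger sum of squares. This is a contradiction. So $b$ has a single nonzero coordinate, and

$$\|\ell_1\cdots\ell_D\|_E\le\max_i\,[\ell_i]^D.$$

Apply this to $\ell_i/([\ell_i]+\eta)$ and let $\eta\downarrow0$ to obtain the product inequality.

The binomial theorem now gives $[\ell+\ell']^D\le([\ell]+[\ell'])^D$. Thus $[\cdot]$ is a seminorm, which implies the matrix inequality. Finally, Cauchy–Schwarz gives $|E(\ell)|\le\|\ell\|_E\le[\ell]$. ∎

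## Appendix C. Proof of Theorem 5(c)

*The gain.* Lemma 2(iv) gives $\log K\le\operatorname{poly}(L)$. For an eigenvalue $\lambda$, the number $1-|\lambda|^2$ is short and has degree at most $n^2$. It is thus either zero or at least $2^{-\operatorname{poly}(L)}$ in modulus. In particular, $(1-\beta)^{-1}\le2^{\operatorname{poly}(L)}$.

For $d<n$, we have $t^d(\varrho/\beta)^t\le(2n/(1-\varrho))^n$. Use (12) for $t\ge n$, and $\beta\ge1/2$ for $t<n$. This shows that we can take $\gamma_0\le2^{\operatorname{poly}(L)}$. Hence (11) gives $\log\Gamma\le\operatorname{poly}(L)$.

The same separation from the unit circle allows $\Lambda$ to be identified by polynomial-time root approximation. Each $\Pi_\lambda$ is obtained by linear algebra over $\mathbb Q(\lambda)$. Thus $\Pi$ can be approximated in time polynomial in $L$ and the number of requested bits.

*The solver.* It remains to give a polynomial-time solver with the two properties used in part (b). From here on, "poly" also allows dependence on the bit lengths of $Y$ and $\delta$.

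Let $\bar Y=\max_t\|Y(t)\|_\infty$. At a level $\epsilon\ge\bar Y$, evaluation at zero, assigned to one set $S$ for each $t$, is a solution, and the solver returns it. So only polynomially many levels are tried. Applying (s2) to this solution at level $\bar Y$ shows that the vector $z=\Pi z$ of part (b) satisfies $\|z\|_\infty\le K(\bar Y+\epsilon_0)$.

Now suppose that $2\epsilon_0\le\epsilon<\bar Y$, so that $\|z\|_\infty\le2^{\rm poly}$. We exhibit a strictly feasible point. Let $E$ be expectation under the uniform distribution on the cube with center $z$ and half-side $\epsilon/(4\kappa\|\Pi\|_\infty)$. On this cube, $|\rho_{it}|\le3\epsilon/4$ for $i\notin S_t$. All residuals are bounded there by some $H$ with $\epsilon\le H\le2^{\rm poly}$. Put

$$E_{t,S}=\frac{\epsilon^2}{2H^2m^p}\,E\quad\text{for }S\ne S_t,$$

and give $E_{t,S_t}$ the remaining multiple of $E$, which is at least one half. The left side of (5) is then at most $\frac9{16}\epsilon^2E(g^2)$.

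The matrix of the quadratic form $g\mapsto E(g^2)$ has least eigenvalue at least $2^{-\rm poly}$. Indeed, for the cube $[-1,1]^n$ it is a rational positive definite matrix of polynomial bit length. The affine change of variables and its inverse multiply coefficient norms by at most $2^{\rm poly}$.

Consequently, for some $\eta=2^{-\rm poly}$, every LMI holds at this point with margin $\eta I$, and every moment has modulus at most $1/\eta$. The polynomials in these bounds depend only on $p$ and $\tau$. Hence $\eta$ can be chosen without knowing $z$ or $\epsilon_0$.

At every level below $\bar Y$, the solver proceeds as follows.

1. Restrict all moments to $[-2/\eta,2/\eta]$.
2. Round $\Pi$ so finely that each LMI matrix changes by at most $\eta/4$ in norm on this box.
3. Require (4) exactly, and require the rounded LMIs with margin $\eta I/2$.

Every solution of this rational system solves the original program. If $\epsilon\ge2\epsilon_0$, then after eliminating the equalities (4), its solution set contains a ball of radius $2^{-\rm poly}$. Exact rational tests of positive semidefiniteness provide a polynomial-time separation oracle.

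Given such an oracle, the ellipsoid method either finds a feasible point or certifies that the feasible set has volume below a prescribed value $2^{-\rm poly}$, in polynomial time (Grötschel et al., 1988, Chapter 3). We prescribe a value below the volume of the ball. The solver therefore returns only valid solutions and succeeds whenever $\epsilon\ge2\epsilon_0$.

Finally, rounding the output to accuracy $\delta$ increases $\Gamma$ by at most one. ∎
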